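# Minimal and minimal invariant Markov bases of series–parallel decomposable models for contingency tables

Claude

*Autonomous unpublished manuscript*

We determine all minimal Markov bases and all minimal invariant Markov bases for a class of hierarchical models. The class contains the decomposable models, the binary models on graphs without a $K_4$ minor, and all cycle models with at least one binary variable. It requires moves of arbitrarily high degree. We show that, for every sample size, the number of components of a fiber under moves of lower degree is a power of two, and we identify the components. Among graph models in which no variable has three or four levels, the class consists exactly of the models with a square-free Markov basis.

## 1. Introduction

A Markov basis allows one to sample contingency tables with given marginals (Diaconis and Sturmfels (1998)). Decomposable models have Markov bases of primitive moves, that is, square-free moves of degree two (Dobra (2003)). Hara, Aoki and Takemura (2010) proved that the size of a fiber of sample size two is a power of two. From this they obtained all minimal and all minimal invariant Markov bases of decomposable models, and they proposed fibers of higher degree as the next object of study. No equally simple answer can be expected for all models, since Markov bases of three-way tables are already arbitrarily complicated (De Loera and Onn (2006)).

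Much is known about models on series–parallel graphs. Develin and Sullivant (2003) found bases for binary cycles and binary $K_{2,r}$, and classified the moves of degrees two and three of binary graph models. Král', Norine and Pangrác (2010) proved that a binary graph model has a basis of degree at most four exactly when the graph has no $K_4$ minor. Engström, Kahle and Sullivant (2014), Kahle, Rauh and Sullivant (2014) and Rauh and Sullivant (2016) constructed bases for further families, including four-cycles and $K_{2,r}$ with some non-binary variables. Apart from particular models, these results give one basis or a degree bound. They do not say in which fibers moves are required, or how many.

Our aim is to extend the complete description of Hara, Aoki and Takemura to a class that we call series–parallel decomposable. We determine the components of the fibers of every degree under moves of lower degree (Theorem 1). This gives all minimal Markov bases (Theorem 2) and all minimal invariant Markov bases (Theorem 3). In higher degree the symmetries of a fiber need not permute its components transitively, so the bases of a vector space over GF(2) that appear in degree two must be replaced by a more general structure. We also show that the class contains every graph model with a square-free Markov basis, provided that no variable has three or four levels (Theorem 4).

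Section 2 fixes notation and defines the class. Section 3 analyzes the fibers, and Section 4 derives the Markov bases. Section 5 treats square-free bases, and Section 6 discusses the limits of the results.

## 2. Preliminaries

Let $\Delta$ be a finite set of variables. The variable $\delta$ has the levels $\mathcal I_\delta=\{0,\dots,I_\delta-1\}$, $I_\delta\ge2$, and it is *binary* if $I_\delta=2$. We view a table $\mathbf n$ of sample size $d$ as a multiset of $d$ cells $i=(i_\delta)_{\delta\in\Delta}$, called its *rows*. Its marginal on $V\subset\Delta$ is $\mathbf n_V$.

A hierarchical model is given by a family $\mathcal D$ of generating sets that covers $\Delta$. It is *saturated* if $\Delta\in\mathcal D$. It is a *graph model* if $\mathcal D$ consists of the edges and isolated vertices of a graph, and then we identify it with the graph. The *fiber* $\mathcal F_{\mathbf b}$ is the set of tables with marginals $\mathbf b=(\mathbf n_D)_{D\in\mathcal D}$. We consider only non-empty fibers and write $\deg\mathbf b$ for the sample size.

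A *move* $\mathbf z=\mathbf z^+-\mathbf z^-$ is a difference of two tables in one fiber, taken up to sign. Its degree is the sample size of its positive part $\mathbf z^+$. It is *square-free* if its entries are $0$ or $\pm1$. A *Markov basis* is a finite set of moves that connects every fiber.

Let $\sim$ be the equivalence relation on $\mathcal F_{\mathbf b}$ generated by having a row in common. Its *classes* are the components of $\mathcal F_{\mathbf b}$ under the moves of degree less than $\deg\mathbf b$. We use the following criterion of Takemura and Aoki (2004), which follows by induction on the degree.

> **(TA)** A finite set of moves is a Markov basis if and only if, for each $\mathbf b$, its elements with $\mathbf z^\pm\in\mathcal F_{\mathbf b}$ form a connected graph on the set of classes of $\mathcal F_{\mathbf b}$.

Let $\mathcal D_1,\mathcal D_2$ be models on $V_1,V_2$ such that $V_1\cap V_2$ lies in a generating set of each. We call $\mathcal D_1\cup\mathcal D_2$ their *sum*. The *cone* over a model is obtained by adding one new variable to all generating sets.

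**Definition 1.** A graph model is *elementary* if the graph is 2-connected and has no $K_4$ minor, at least one vertex is binary, and all vertices of degree at least three are binary. A hierarchical model is *series–parallel decomposable* (*SP-decomposable*) if it is obtained from saturated and elementary models by sums and cones.

Decomposable models are the iterated sums of saturated models. A binary graph model without a $K_4$ minor is the sum of its blocks, so it is SP-decomposable. So are a cycle with a binary vertex and its cone, the graphical model of a wheel.

The next lemma is the standard gluing argument for reducible models (Hoşten and Sullivant (2002); Dobra and Sullivant (2004)).

**Lemma 1.** *For a sum, the map $\mathbf n\mapsto(\mathbf n_{V_1},\mathbf n_{V_2})$ from $\mathcal F_{\mathbf b}$ to $\mathcal F_{\mathbf b_1}\times\mathcal F_{\mathbf b_2}$ is onto. For $k\ge2$, two tables are connected by moves of degree at most $k$ if and only if both pairs of marginals are.*

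**Proof.** A table with given marginals on $V_1$ and $V_2$ comes from a matching of their rows in which matched rows agree on $V_1\cap V_2$. Such matchings exist. Any two are related by transpositions, each of which changes at most two rows. A move on $k$ rows of $\mathbf n_{V_1}$ preserves their marginal on $V_1\cap V_2$, so it lifts to a move on at most $k$ rows that fixes $\mathbf n_{V_2}$. The same holds with $V_1,V_2$ exchanged. Conversely, taking marginals does not raise the degree. □

## 3. Structure of fibers of higher degree

We assume $d=\deg\mathbf b\ge3$ until the end of the proof of Theorem 1.

### 3.1. Cycles with a binary variable

Consider the cycle $u,w_1,\dots,w_k$, where $k\ge2$ and $u$ is binary, and put $w_0=w_{k+1}=u$. The *layered graph* of $\mathbf b$ has the nodes $(j,a)$, $0\le j\le k+1$, $a\in\mathcal I_{w_j}$, with $j$ increasing to the right. It has $n_{\{w_j,w_{j+1}\}}(a,a')$ edges between $(j,a)$ and $(j+1,a')$.

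A table partitions the edges into $d$ paths, one for each row. We direct the rows with $i_u=0$ to the right and those with $i_u=1$ to the left. The resulting orientation is *admissible* in the following sense:

- the edges at $(0,0)$ and $(k+1,0)$ point right, and those at $(0,1)$ and $(k+1,1)$ point left;
- at every other node the in-degree equals the out-degree.

Conversely, in an admissible orientation each node of the layers $1,\dots,k$ has equally many edges of a given direction on its two sides. Pairing these edges in any way produces a table of $\mathcal F_{\mathbf b}$. A transposition in a pairing changes at most two rows, so all tables of one orientation lie in one class. Two admissible orientations differ by the reversal of edge-disjoint directed cycles. Here cycles are simple, and directed cycles avoid the layers $0$ and $k+1$.

A *turning point* of a directed path or cycle is a node at which it changes between right and left. A directed cycle $Z$ has an even number $\ell(Z)\ge2$ of turning points, which cut it into $\ell(Z)$ *segments*. An *ear* of $Z$ is a directed path between two distinct nodes of $Z$ that has no edge and no inner node on $Z$. Any directed walk between distinct nodes of $Z$ that avoids the edges of $Z$ contains an ear. We call $Z$ a *zigzag* if $\ell(Z)=d$ and $Z$ has no ear.

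**Lemma 2.** *Reversing a directed cycle $Z$ that is not a zigzag does not change the class.*

**Proof.** We use induction on $\ell=\ell(Z)$. Let $Q$ be an ear from $p$ to $q$, and let $Z'$ and $Z''$ be the arcs of $Z$ from $q$ to $p$ and from $p$ to $q$. We can reverse $Z$ by reversing first $Z_1=Q\cup Z'$ and then $Z_2=Q^{-1}\cup Z''$. Neither is a zigzag, because the unused arc is an ear. It therefore suffices to find an ear with $\ell(Z_1),\ell(Z_2)<\ell$.

Choose the pairings so that every segment lies in a single row. If $\ell<d$, some row has no edge on $Z$. It is also a row of a table of the new orientation, and we are done. So let $\ell\ge d$.

Suppose that a row contains a segment and also meets $Z$ outside this segment. Following the row from an end of the segment to its next node on $Z$ gives an ear without turning points. That end of the segment is a turning point of $Z$, but of neither $Z_1$ nor $Z_2$. At the other end of the ear, $Z$ turns if both $Z_1$ and $Z_2$ do. Hence $\ell(Z_1)+\ell(Z_2)\le\ell$, and both terms are less than $\ell$.

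In the remaining case $\ell=d$, and every row meets $Z$ in exactly one segment. Each turning point $p$ has two *tails*: the part $\alpha_p$ of a row that leaves $Z$ at $p$, and the part $\beta_p$ of a row that enters $Z$ at $p$. Both lie on the side of $p$ on which $Z$ has no edge. The tails partition the edges outside $Z$, and the tails of $p$ meet $Z$ only at $p$.

Since $Z$ is not a zigzag, it has an ear. Choose an ear $Q$, from $p$ to $q$ say, that consists of the least possible number $r$ of pieces of tails. Erasing loops does not increase the number of pieces. So every directed walk along tails between distinct turning points has at least $r$ pieces.

The first piece of $Q$ lies in $\alpha_p$ and the last in $\beta_q$. An intermediate piece in $\alpha_{p'}$ with $p'\ne q$ would let us start from $p'$ and save a piece. Likewise an intermediate piece in $\beta_{q'}$ with $q'\ne p$ would let us finish at $q'$. Thus all intermediate pieces lie in $\alpha_q$ or $\beta_p$. If $r\ge4$, these two tails meet and give a walk from $q$ to $p$ with two pieces. Hence $r\le3$, the ear $Q$ has at most two turning points, and a tail of $p$ meets a tail of $q$.

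The tails at the two ends of a segment run away from each other, so $p$ and $q$ are not the ends of one segment. Each of $Z',Z''$ therefore has at least one, and hence at most $\ell-3$, inner turning points. Neither $Z_1$ nor $Z_2$ turns at $p$ or $q$. Consequently $\ell(Z_1),\ell(Z_2)\le2+(\ell-3)<\ell$. □

**Proposition 1.** *If no admissible orientation has a zigzag, $\mathcal F_{\mathbf b}$ is a single class. Otherwise every admissible orientation has exactly one zigzag, which is always the same cycle, and its two directions give exactly two classes. In this case $d$ is even, and the $d$ rows of any table contain one segment each. In particular they are distinct.*

**Proof.** The first assertion follows from Lemma 2. Let $Z$ be a zigzag. Then $d$ is even and $d\ge4$. Any other directed cycle shares at most one node with $Z$, and reversing it does not change reachability along the edges outside $Z$. Hence $Z$ is a zigzag in every admissible orientation.

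As $Z$ has no ear, the edges of a row on $Z$ are consecutive, so they lie in one segment. There are $d$ rows and $d$ segments, so each row contains exactly one segment. No edge of $Z$ has a parallel edge, since that would be an ear. Thus any single row determines the direction of $Z$, and the direction is constant on each class.

Suppose that $\tilde Z$ is a second zigzag. By symmetry we may assume that a rightmost node $p$ of $Z\cup\tilde Z$ lies on $Z$. Let the segments of $Z$ at $p$ run from $p_1$ to $p$ and from $p$ to $p_2$. We have $p_1\ne p_2$ because $d\ge4$. The two rows containing these segments also contain segments of $\tilde Z$, to the left of $p_1$ and $p_2$ respectively. We can then walk from $p_2$ along the second row to $\tilde Z$, along $\tilde Z$, and along the first row to $p_1$. This walk contains an ear of $Z$, a contradiction.

So $Z$ is unique, and by Lemma 2 all orientations that agree on $Z$ give the same class. □

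***Example 1 (No three-factor interaction in $2\times J\times K$ tables).*** Here $k=2$, and a zigzag is a cycle through all $d$ edges between the layers $1$ and $2$. Reversing it gives the familiar moves of degrees $4,6,\dots,2\min(J,K)$. For larger $k$ a zigzag can run back and forth through many layers.

### 3.2. Networks

A *network* is a graph model with two binary terminals $u,v$ that is built by series and parallel compositions from paths with binary ends. The inner vertices of the paths may have any numbers of levels.

By a theorem of Duffin (1965), deleting an edge $uv$ from a 2-connected multigraph without a $K_4$ minor leaves a two-terminal series–parallel graph with terminals $u,v$. Applying this after suppressing the non-binary vertices, we obtain:

$$\text{if } u,v \text{ are binary and non-adjacent in } N \text{ and } N+uv \text{ is elementary, then } N \text{ is a network.}\tag{3.1}$$

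A row with $(i_u,i_v)=(a,a')$ is an *$aa'$-row*. Let $h(\mathbf n)$ be the number of rows with $i_u\ne i_v$. Within a fiber, $h(\mathbf n)$ has constant parity and determines $\mathbf n_{\{u,v\}}$.

A *labelled path* is a path $u=v_0,\dots,v_k=v$ together with maps $f_j:\mathcal I_{v_j}\to\{0,1\}$, where $f_0$ and $f_k$ are the identity. Its *length* is

$$\sum_{j=1}^k\#\{\text{rows } i: f_{j-1}(i_{v_{j-1}})\ne f_j(i_{v_j})\},$$

which depends only on $\mathbf b$. Let $\lambda(\mathbf b)$ be the minimum of all these lengths and of the two numbers $n_{\{u\}}(a)+n_{\{v\}}(a)$, $a=0,1$. Clearly $h(\mathbf n)\le\lambda(\mathbf b)$. For binary variables these bounds are cycle inequalities of the cut polytope (Barahona and Mahjoub (1986)).

For binary networks, Král', Norine and Pangrác (2010, Theorem 6) connect tables by moves of degree at most four, of which only the primitive ones alter $\mathbf n_{\{u,v\}}$. We follow their series–parallel induction, but we need to reach every value of $\mathbf n_{\{u,v\}}$ by primitive moves alone.

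**Lemma 3.** *Let $\mathbf n$ be a table for a network with $h(\mathbf n)<\lambda(\mathbf b)$. Then primitive moves preserving $\mathbf n_{\{u,v\}}$ lead to a table with a $00$-row and an $11$-row that agree on a set of vertices separating $u$ from $v$. One more primitive move replaces these two rows by a $01$-row and a $10$-row.*

**Proof.** The last move exchanges the entries of the two rows on the $v$-side of the separator.

Call a labelled path *tight* if the label of every row changes at most once along it. Its length is then $h(\mathbf n)$. By hypothesis there is no tight path, and there are both $00$-rows and $11$-rows. We deduce the first assertion from these properties by induction on the network.

*Paths.* This is an augmenting path argument. Draw the rows as edge-disjoint paths in a layered graph. Direct each $01$-row and each $10$-row towards the terminal at which it has the value $0$. Let $L$ be the set of nodes reachable along these directed edges from the nodes of the $00$-rows. If no $11$-row met $L$, the labels $0$ on $L$ and $1$ elsewhere would be tight. So there is a directed walk from a $00$-row $i$ to an $11$-row.

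If the walk has positive length, let it start at the node $p$ with an edge of the row $i'$. Exchange the parts of $i$ and $i'$ between $p$ and the terminal towards which $i'$ is directed. This is a primitive move or no change, and it preserves $\mathbf n_{\{u,v\}}$. The new $00$-row contains the first edge of the walk. The part of the walk after its last node on this row is a shorter directed walk. Repeating this step, we obtain a $00$-row and an $11$-row with a common node.

*Parallel composition of $N_1$ and $N_2$.* Neither part has a tight path, so the induction hypothesis applies to both marginals. Apply Lemma 1 with $k=2$ to the sum of $N_1+uv$ and $N_2+uv$. It lets us reach a table in which the two resulting $00$-rows are matched with each other, and likewise the two $11$-rows.

*Series composition of $N_1\ni u$ and $N_2\ni v$ at a binary vertex $w$.* We are done if some $00$-row and some $11$-row agree at $w$. Otherwise name the levels of $w$ so that $i_w=0$ in all $00$-rows and $i_w=1$ in all $11$-rows. Tight paths of $N_1$ and $N_2$ would then concatenate to a tight path, so by symmetry we may assume that $N_1$ has none. Apply the induction hypothesis to $N_1$, and Lemma 1 to the sum of $N_1+uw$ and $N_2+uw+uv$. We can match the two rows obtained in $N_1$ with rows that have $(i_u,i_w,i_v)=(0,0,0)$ and $(1,1,1)$. □

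Define $\lambda^*(\mathbf b)$ like $\lambda(\mathbf b)$, with the levels of $v$ interchanged. Applying Lemma 3 for both namings of the levels gives the following.

**Corollary 1.** *In a fiber of a network, every $\{u,v\}$-marginal that occurs can be reached from every table by primitive moves. This marginal is constant on the fiber if and only if*

$$\lambda(\mathbf b)+\lambda^*(\mathbf b)=d.\tag{3.2}$$

### 3.3. Elementary and SP-decomposable models

Let $\mathcal G$ be elementary. If it is not a cycle, it has two vertices $u,v$ joined by three internally disjoint paths. These vertices are binary. Since there is no $K_4$ minor, the interiors of the paths lie in different components of $\mathcal G-\{u,v\}$. Thus $\mathcal G+uv$ is the sum of two smaller elementary models along $uv$. Continuing in this way, we obtain an elementary graph $\mathcal H\supset\mathcal G$ that is a sum of induced cycles along edges with binary ends. We fix this decomposition and call its cycles the *pieces*.

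Let $C$ be a piece. Each component of $\mathcal H-C$ is attached to the ends of one edge $e$ of $C$. Let $V_e$ consist of the ends of $e$ and the components attached to them. Every edge of $\mathcal H$, and every other piece, lies within some $V_e$. If $e$ is not an edge of $\mathcal G$, its ends separate $\mathcal G$, and the subgraph $N_e$ of $\mathcal G$ induced on $V_e$ is a network by (3.1).

**Definition 2.** The piece $C$ is *rigid* for $\mathbf b$ if (3.2) holds in $N_e$ for every edge $e$ of $C$ that is not in $\mathcal G$. In that case $\mathbf b$ determines all edge marginals $\mathbf b_C$ of $C$. A rigid piece is *critical* if the layered graph of $\mathbf b_C$ has a zigzag.

Both conditions can be checked on any one table of the fiber. By Proposition 1 the second does not depend on which binary vertex of $C$ is taken as $u$. We now show that a zigzag in a non-rigid piece does not separate classes.

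**Lemma 4.** *Suppose that $\mathbf n,\mathbf n'\in\mathcal F_{\mathbf b}$ have the same $V_e$-marginal for every edge $e$ of the piece $C$. If $\mathbf n_C\sim\mathbf n'_C$ in the cycle model $C$, or if $C$ is not rigid, then $\mathbf n\sim\mathbf n'$.*

**Proof.** If $\mathbf n_C\sim\mathbf n'_C$, apply Lemma 1 with $k=d-1$ to the sum of $C$ and the saturated models on the sets $V_e$.

Now suppose that $\mathbf n_C\not\sim\mathbf n'_C$ and that (3.2) fails for $e=uv$. Rename the levels of $v$ if necessary and apply Lemma 3 to $N_e$. Primitive moves preserving the $e$-marginal lead from $\mathbf n_{V_e}$ to a table $\mathbf m^0$. Replacing a $00$-row and an $11$-row of $\mathbf m^0$ by a $01$-row and a $10$-row gives a table $\mathbf m^1$ in the same fiber of $N_e$. By Lemma 1 we may assume $\mathbf n_{V_e}=\mathbf n'_{V_e}=\mathbf m^0$.

Write $C$ as $u,w_1,\dots,w_k=v$. An orientation of $\mathbf n_C$ has a zigzag $Z$. By the first paragraph we may also assume that $\mathbf n'_C$ is a table of the orientation obtained by reversing $Z$.

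Let $C'$ be the cycle obtained by subdividing $e$ with a new variable $w$, whose levels are $00,01,10,11$ and $*$. Extend $\mathbf n_C$ and $\mathbf n'_C$ to tables $\mathbf x$ and $\mathbf x'$ on $C'$ as follows. Put $i_w=*$ in one $00$-row and one $11$-row, and $i_w=i_ui_v$ in all other rows. Then $\mathbf x$ and $\mathbf x'$ lie in one fiber $\mathcal F'$ of $C'$, and they have orientations that differ only on $Z$.

We claim that $Z$ has an ear in the layered graph of $\mathcal F'$. Let $q$ be the right end of the segment in the starred $11$-row. Since $d\ge4$, there is a row $i$ with $i_u=0$ whose segment has a right end $p\ne q$. Follow $i$ from $p$ to the layer of $v$. If $i_v=0$, continue along the starred $00$-row to the node $*$. In either case we are now on the starred $11$-row, which leads back to $q$. This walk avoids the edges of $Z$, which proves the claim. By Lemma 2, $\mathbf x\sim\mathbf x'$.

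In any $\mathbf y\in\mathcal F'$ the starred rows have the types $00,11$ or the types $01,10$. Put $\epsilon(\mathbf y)=0$ or $1$ accordingly. Say that a table on $\Delta$ *lies over* $\mathbf y$ if it has the marginal $\mathbf y_C$ on $C$, the marginal $\mathbf m^{\epsilon(\mathbf y)}$ on $V_e$, and the marginal $\mathbf n_{V_f}$ on $V_f$ for every edge $f\ne e$ of $C$. By Lemma 1 such tables exist, and they all lie in one class of $\mathcal F_{\mathbf b}$.

If $\mathbf y$ and $\mathbf y'$ share a row, we can extend this row in the same way for both, and so obtain tables over them that share a row. This is clear when $\epsilon(\mathbf y)=\epsilon(\mathbf y')$. Otherwise the common row is not starred, and we match it with one of the $d-2$ unchanged rows of $\mathbf m^0$ and $\mathbf m^1$. Since $\mathbf n$ lies over $\mathbf x$ and $\mathbf n'$ lies over $\mathbf x'$, we conclude that $\mathbf n\sim\mathbf n'$. □

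**Proposition 2.** *For an elementary model, two tables of $\mathcal F_{\mathbf b}$ lie in the same class if and only if they give the same direction to the zigzag of each critical piece. Every combination of directions occurs.*

**Proof.** Tables that share a row have $C$-marginals that share a row. So the directions are constant on classes by Proposition 1. Lemma 1, applied to $\mathcal H$, shows that all combinations occur.

Suppose that $\mathbf n$ and $\mathbf n'$ give the same directions. Let $e_1,e_2,\dots$ be the edges of $\mathcal H$ outside $\mathcal G$. By (3.1), $\mathcal G+e_1+\dots+e_{j-1}$ is a network whose terminals are the ends of $e_j$. Applying Corollary 1 for $j=1,2,\dots$, we move $\mathbf n$ by primitive moves into the $\mathcal H$-fiber of $\mathbf n'$.

Next, for one piece $C$ at a time, replace $\mathbf n_C$ by $\mathbf n'_C$ while keeping the marginals on the sets $V_e$ of that piece. By Proposition 1 and Lemma 4 the class does not change. At the end the marginals on all pieces agree with those of $\mathbf n'$, and Lemma 1 finishes the proof. □

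For an SP-decomposable model we define $t(\mathbf b)$ recursively.

- For a saturated model, $t(\mathbf b)=0$.
- For an elementary model, $t(\mathbf b)$ is the number of critical pieces.
- For a sum, $t(\mathbf b)=t(\mathbf b_1)+t(\mathbf b_2)$.
- For a cone, $t(\mathbf b)$ is the value for the base model if all rows have the same level of the new variable, and $t(\mathbf b)=0$ otherwise.

The group $G=\prod_\delta S_{I_\delta}$ acts by permuting the levels. Let $G_{\mathbf b}$ be the stabilizer of $\mathbf b$.

**Theorem 1.** *Let $\mathcal F_{\mathbf b}$ be a fiber of degree $d\ge3$ of an SP-decomposable model. Then $\mathcal F_{\mathbf b}$ has exactly $2^{t(\mathbf b)}$ classes. The directions of the zigzags identify the set of classes with $\mathrm{GF}(2)^{t(\mathbf b)}$, and $G_{\mathbf b}$ acts on it by translations. If $t(\mathbf b)>0$, then $d$ is even and all tables in $\mathcal F_{\mathbf b}$ have entries $0$ or $1$.*

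**Proof.** The saturated case is trivial. For an elementary model, Propositions 1 and 2 give everything except the action. An element of $G_{\mathbf b}$ fixes $\mathbf b_C$ for each critical piece $C$, so it preserves or interchanges the two classes of $\mathcal F_{\mathbf b_C}$. It therefore acts as a translation.

For a sum, Lemma 1 with $k=d-1$ identifies the classes with pairs of classes, compatibly with $G_{\mathbf b}$. A table has distinct rows whenever one of its marginals does.

For a cone, the fiber is the product of the fibers of the slices given by the levels of the new variable. If at least two slices are occupied, we can change one slice at a time, and there is a single class. Otherwise the fiber is a copy of a fiber of the base model. □

In particular $t(\mathbf b)$ does not depend on the decompositions chosen.

For degree two we use Theorem 1 and Section 4.2 of Hara, Aoki and Takemura (2010). Join two variables if they lie in a common generating set, and let $c(\mathbf b)$ be the number of components formed by the variables that take two different levels. If $c(\mathbf b)\ge1$, the fiber consists of $2^{c(\mathbf b)-1}$ tables with entries $0$ or $1$, and each table is a class. An element of $G_{\mathbf b}$ interchanges the two occupied levels for all variables of a component or for none. Thus $G_{\mathbf b}$ acts on the fiber as the full translation group of $\mathrm{GF}(2)^{c(\mathbf b)-1}$. We put $t(\mathbf b)=c(\mathbf b)-1$ for these fibers, and $t(\mathbf b)=0$ for all other fibers of degree at most two.

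## 4. Markov bases for SP-decomposable models

### 4.1. Minimal Markov bases

**Theorem 2.** *The minimal Markov bases of an SP-decomposable model are exactly the sets obtained as follows. For each $\mathbf b$ with $t(\mathbf b)>0$, choose a tree with vertex set $\mathrm{GF}(2)^{t(\mathbf b)}$. For each edge of the tree take one move $\mathbf n-\mathbf n'$, where $\mathbf n$ and $\mathbf n'$ lie in the two classes joined by the edge.*

*Every minimal Markov basis has $\sum_{\mathbf b}(2^{t(\mathbf b)}-1)$ elements, and all of them are square-free and of even degree.*

**Proof.** Tables in different classes have no common row, so they are the positive and negative parts of their difference. The theorem now follows from (TA), Theorem 1 and the description of degree two. □

***Example 2 (The binary model $K_{2,r}$).*** Let $u,v$ be adjacent to $w_1,\dots,w_r$, $r\ge2$. After adding $uv$ we have $r$ triangles. A binary triangle has a zigzag only if $d=4$ and all its edge marginals are uniform. So we need the fibers of degree four in which $\mathbf n_{\{u,v\}}$ is forced to be uniform.

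In such a fiber each $w_j$ is one of the 16 Boolean functions $f(i_u,i_v)$. The two parity functions have the same edge marginals, and the other functions are determined by theirs. The path through $w_j$ allows $h=0$ exactly if $f(0,1)=f(1,0)$, and it allows $h=4$ exactly if $f(0,0)=f(1,1)$. Counting classes and fibers by inclusion–exclusion, we find that every minimal Markov basis has

$$(16^r-2\cdot8^r+4^r)-(15^r-2\cdot7^r+3^r)$$

moves of degree four. For $r=2,3,4$ this gives $8$, $420$ and $11696$, the values computed by Develin and Sullivant (2003, Section 2).

### 4.2. Minimal invariant Markov bases

Following Aoki and Takemura (2008), we call a Markov basis *minimal invariant* if it is minimal among the $G$-invariant Markov bases. Let $W_{\mathbf b}\subset\mathrm{GF}(2)^{t(\mathbf b)}$ be the subspace of translations induced by $G_{\mathbf b}$, and put $s(\mathbf b)=\dim W_{\mathbf b}$.

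Consider moves $\mathbf z_1,\dots,\mathbf z_\kappa$ with $\mathbf z_j^\pm\in\mathcal F_{\mathbf b}$, and let $x_j^\pm\in\mathrm{GF}(2)^{t(\mathbf b)}$ be the classes of $\mathbf z_j^\pm$. Let $\Gamma$ be the multigraph on $\mathrm{GF}(2)^{t(\mathbf b)}/W_{\mathbf b}$ whose $j$th edge joins the cosets of $x_j^+$ and $x_j^-$. Loops are allowed. The formula

$$\phi(Y)=\sum_{j\in Y}(x_j^++x_j^-)$$

defines a linear map from the cycle space of $\Gamma$ over GF(2) to $W_{\mathbf b}$. We call the moves a *frame* for $\mathbf b$ if $\Gamma$ is connected and $\phi$ is an isomorphism.

**Theorem 3.** *For an SP-decomposable model, let $\mathcal B^0$ be a set of representatives of the $G$-orbits of marginals with $t(\mathbf b)>0$. The minimal invariant Markov bases are exactly the sets obtained by choosing a frame for each $\mathbf b\in\mathcal B^0$ and taking the $G$-orbits of all chosen moves. Every frame for $\mathbf b$ contributes exactly*

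$$\kappa(\mathbf b)=2^{t(\mathbf b)-s(\mathbf b)}-1+s(\mathbf b)$$

*orbits.*

**Proof.** The moves of the orbit $G(\mathbf z_j)$ whose parts lie in $\mathcal F_{\mathbf b}$ form the orbit $G_{\mathbf b}(\mathbf z_j)$. By (TA), we must therefore find the minimal lists of moves for which the edges $\{x_j^++y,\,x_j^-+y\}$, $y\in W_{\mathbf b}$, connect $\mathrm{GF}(2)^{t(\mathbf b)}$.

We argue as for voltage graphs (Gross and Tucker (1987)). Walks along these edges project to walks in $\Gamma$. Every walk in $\Gamma$ lifts, starting from any point of its first coset. A step along the $j$th edge adds $x_j^++x_j^-$. So the edges connect $\mathrm{GF}(2)^{t(\mathbf b)}$ exactly when $\Gamma$ is connected and $\phi$ is onto.

If moreover $\phi(Y)=0$ for some $Y\ne0$, deleting an edge of $Y$ preserves both properties. If $\phi$ is an isomorphism, deleting any edge either disconnects $\Gamma$ or lowers the dimension of its cycle space below $s(\mathbf b)$. Hence the minimal lists are the frames. In particular the moves of a frame lie in distinct orbits. Finally, the cycle space of a frame has dimension $\kappa-2^{t(\mathbf b)-s(\mathbf b)}+1=s(\mathbf b)$. □

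In degree two $s(\mathbf b)=t(\mathbf b)$. Then $\Gamma$ has one vertex, a frame corresponds to a basis of $\mathrm{GF}(2)^{c(\mathbf b)-1}$, and $\kappa(\mathbf b)=c(\mathbf b)-1$. For decomposable models, Theorems 2 and 3 thus reduce to Theorems 3 and 6 of Hara, Aoki and Takemura (2010).

***Example 3 (Two triangles with a common edge).*** Let the variables be binary, $d=4$, and all edge marginals uniform. Then $t(\mathbf b)=s(\mathbf b)=2$, and two orbits are needed. Now attach to each of the four vertices a pendant binary variable that equals $1$ in exactly one row. We still have $t(\mathbf b)=2$, but $G_{\mathbf b}$ is trivial, and three orbits are needed.

## 5. Square-free Markov bases for graph models

By Theorem 2, SP-decomposable models have square-free Markov bases. We now prove a converse.

**Theorem 4.** *Consider a graph model in which every variable has either two or at least five levels. It has a Markov basis of square-free moves if and only if it is SP-decomposable.*

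**Proof.** If a fiber has exactly two tables, their difference lies in every Markov basis. We first give three models with a two-element fiber whose difference is not square-free.

(a) *Binary $K_4$.* The fiber of the table with rows $0000$, $0000$, $0111$, $1011$, $1101$, $1110$ has only one other table, obtained by interchanging $0$ and $1$ (Develin and Sullivant (2003), proof of Proposition 2.7).

(b) *$K_{2,3}$ with parts $\{u,v\}$ and $\{w_1,w_2,w_3\}$, where $u$ has five levels and the other variables are binary.* Name the levels of $u$ as $000,100,010,001,111$, and let $w_j$ be the $j$th digit of $u$. Take the rows $i_u=100,010,001$ with $i_v=0$, and the rows $i_u=111,000,000$ with $i_v=1$. A table of this fiber is a choice, for $i_v=0$, of three of these six vectors with sum $(1,1,1)$. There are exactly two such tables.

(c) *The triangle with five levels for each variable.* Take symbols $a_j$ ($j\in\mathbb Z_3$) and $x_j,y_j$ ($j\in\mathbb Z_6$). The levels of the variable $c\in\mathbb Z_3$ are the symbols whose index is congruent to $c$ modulo 3. Writing cells as triples of symbols, put

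$$\begin{aligned}\mathbf n&=\sum_{j\in\mathbb Z_6}\big[(a_ja_{j+1}x_{j+2})+(x_jx_{j+1}y_{j+2})\big]+(y_0y_1y_2)+(y_2y_3y_4)+(y_4y_5y_0),\\ \mathbf n'&=\sum_{j\in\mathbb Z_6}\big[(a_jx_{j+1}x_{j+2})+(x_jy_{j+1}y_{j+2})\big]+(y_0y_2y_4)+2(a_0a_1a_2).\end{aligned}$$

These tables have the same two-way marginals. The 29 cells displayed are the only ones in which all three pairs have positive marginal frequency. Each occurring pair other than the pairs $a_ja_{j+1}$ has frequency one and lies in exactly two of the cells, one from each table. These pairs link the 28 cells other than $(a_0a_1a_2)$ into a connected system. Hence the fiber is $\{\mathbf n,\mathbf n'\}$.

Such fibers pass to larger graphs as in Develin and Sullivant (2003, Section 4). Suppose that one of the three graphs arises from an induced subgraph of $\mathcal G$ by contracting connected sets whose variables have enough levels. Copy each entry to all variables of the corresponding set, and make the remaining variables constant. The edge marginals force these constraints on every table of the new fiber. So this fiber again has two elements, and their difference is not square-free.

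Now suppose that $\mathcal G$ is not SP-decomposable. Split it repeatedly along separators that are empty, a vertex or an edge. Some resulting induced subgraph $P$ is 2-connected, is not separated by the ends of any edge, and is not elementary. If $P$ has a $K_4$ minor, we use (a). If $P$ has no binary vertex, we contract a cycle and use (c).

Otherwise $P$ has no $K_4$ minor and has a non-binary vertex $u$ whose neighborhood $U$ has at least three vertices. Suppose that every component of $P-u-U$ has at most two neighbors in $U$. Contract each component into one of its neighbors. This turns $P-u$ into a connected graph on $U$. That graph has no cut vertex $w$, because $\{u,w\}$ does not separate $P$. It therefore contains a cycle, which together with $u$ gives a $K_4$ minor, a contradiction.

So some component has three neighbors $w_1,w_2,w_3\in U$. They are pairwise non-adjacent, again because there is no $K_4$ minor. Contracting the component to a vertex $v$ gives (b). □

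## 6. Concluding remarks

We have described the minimal and the minimal invariant Markov bases of SP-decomposable models through the classes of their fibers in all degrees.

The condition on vertices of degree at least three cannot be dropped from Theorem 1. Let $d=3$, and let three ternary variables $u,w,v$ take each level once. A pair of levels of two of them can be forbidden by joining them with a path through two binary variables, the indicators of these levels, which are never both $1$. Use such paths to forbid $i_u=i_w$, $i_w=i_v$ and $(i_u,i_v)=(0,1)$. The resulting graph has no $K_4$ minor. The tables of the fiber are given by $(i_w-i_u,\,i_v-i_w)\equiv(1,1)$, $(1,2)$ or $(2,1)$ modulo 3. No two of them share a row, so this fiber of degree three has three classes.

Some restriction on the levels is also needed in Theorem 4. The $3\times3\times3$ model of no three-factor interaction has a square-free Markov basis (Aoki and Takemura (2003)), but it is not SP-decomposable. We have not characterized the graph models with square-free bases when variables with three or four levels occur, nor the general hierarchical models with this property.

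## References

Aoki, S. and Takemura, A. (2003). Minimal basis for a connected Markov chain over $3\times3\times K$ contingency tables with fixed two-dimensional marginals. *Aust. N. Z. J. Stat.* **45**.

Aoki, S. and Takemura, A. (2008). Minimal invariant Markov basis for sampling contingency tables with fixed marginals. *Ann. Inst. Statist. Math.* **60**.

Barahona, F. and Mahjoub, A. R. (1986). On the cut polytope. *Math. Programming* **36**.

De Loera, J. A. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.* **41**.

Develin, M. and Sullivant, S. (2003). Markov bases of binary graph models. *Ann. Comb.* **7**.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26**.

Dobra, A. (2003). Markov bases for decomposable graphical models. *Bernoulli* **9**.

Dobra, A. and Sullivant, S. (2004). A divide-and-conquer algorithm for generating Markov bases of multi-way tables. *Comput. Statist.* **19**.

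Duffin, R. J. (1965). Topology of series-parallel networks. *J. Math. Anal. Appl.* **10**.

Engström, A., Kahle, T. and Sullivant, S. (2014). Multigraded commutative algebra of graph decompositions. *J. Algebraic Combin.* **39**.

Gross, J. L. and Tucker, T. W. (1987). *Topological Graph Theory*. Wiley.

Hara, H., Aoki, S. and Takemura, A. (2010). Minimal and minimal invariant Markov bases of decomposable models for contingency tables. *Bernoulli* **16**.

Hoşten, S. and Sullivant, S. (2002). Gröbner bases and polyhedral geometry of reducible and cyclic models. *J. Combin. Theory Ser. A* **100**.

Kahle, T., Rauh, J. and Sullivant, S. (2014). Positive margins and primary decomposition. *J. Commut. Algebra* **6**.

Král', D., Norine, S. and Pangrác, O. (2010). Markov bases of binary graph models of $K_4$-minor free graphs. *J. Combin. Theory Ser. A* **117**.

Rauh, J. and Sullivant, S. (2016). Lifting Markov bases and higher codimension toric fiber products. *J. Symbolic Comput.* **74**.

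Takemura, A. and Aoki, S. (2004). Some characterizations of minimal Markov basis for sampling from discrete conditional distributions. *Ann. Inst. Statist. Math.* **56**.
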